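\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newcommand{\trans}[1]{{#1}^{\mathsf{T}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}

\title{A Short Proof of the Consensus Rate of Random Mixing in
Decentralized Distributed Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized training depends on local model averaging to keep its
learners in agreement. For a ring of $L$ learners that is reshuffled at
every iteration, Cui et al.\ proved that the product of $k$ mixing matrices
is within $\sqrt{L-1}/(\sqrt{3})^{k}$ of exact averaging in expected
spectral norm. In this paper we prove the bound in a few lines from the
sign of one number. The deviations of the learners from consensus sum to
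zero, so two of them picked at random are negatively correlated, and an
average of three has at most one third of the mean square of one. No
expected matrix, eigenvalue or neighbor probability is computed. The proof
covers every $L\geq 3$ and yields the exact mean-square error with one more
substitution. It also applies when messages are lost and the mixing
matrices are no longer doubly stochastic.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Asynchronous decentralized parallel stochastic gradient descent (ADPSGD)
\cite{Lian} trains a model on many learners without a parameter server.
Each learner averages its model with those of a few peers, and the choice
of peers determines how soon the learners agree. On a fixed ring, agreement
slows down as the ring grows. In \cite{Zhang}, it was proposed to shuffle
the ring at every iteration, and a consensus bound was announced whose rate
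of decay does not depend on the number of learners. The detailed proof was
given by Cui et al.\ in \cite[Appendix B]{Cui}, and the bound is the main
result proved in that paper.

Randomized averaging has been analyzed in several ways. In \cite{Boyd},
gossip algorithms were studied by iterating a one-step mean-square
contraction, a pattern that we also follow. In \cite{Cui}, the expected
square of the mixing matrix was computed entry by entry and then
diagonalized. In \cite{Moshpit}, geometric convergence was shown for
averaging within random disjoint groups. In \cite{EL}, averaging on random
regular graphs was analyzed by expanding in neighbor indicator variables,
and the contraction factor found there for degree two is that of the
shuffled ring. Most recently, in \cite[Theorem 1.6]{Chiclana}, the
covariance matrix of a product of doubly stochastic matrices interlaced
with uniform permutations was shown to be isotropic and was determined
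exactly. The last two works are the closest to ours after \cite{Cui}, and
each leads to another proof of the bound.

In this paper, we show that the bound needs none of these evaluations. It
is enough to know that the cross terms in the square of an average are
nonpositive. The reason is the classical negative correlation of samples
drawn without replacement \cite[Section 6.4]{Pitman}, which has also been
used in the study of shuffling \cite[Lemma 2.3]{MPS}. We derive it in one
line, so the proof does not depend on any cited result. Our contribution is
this direct route. The bound and the sampling fact are both known.

Section~\ref{sec:adpsgd} sets up the model, and Section~\ref{sec:real}
states the consensus rates. Section~\ref{sec:disc} compares the proofs, and
Section~\ref{sec:sum} gives a summary. The derivations are in the
appendices. The main proof, Appendix~\ref{app:rm}, is independent of the
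other two.

\section{ADPSGD}
\label{sec:adpsgd}

\subsection{Mathematical Formulation}

Let the columns of $\bW_{k}$ be the models of $L\geq 3$ learners after
iteration $k$. ADPSGD performs the update
\begin{align}
  \bW_{k} = \bW_{k-1}\bT_{k} - \alpha_{k}\mathbf{G}_{k},
\end{align}
where $\bT_{k}$ is a doubly stochastic mixing matrix, $\alpha_{k}$ is the
learning rate and $\mathbf{G}_{k}$ holds the possibly stale gradients.
Exact averaging, or allreduce, corresponds to the mixing matrix
\begin{align}
  \bJ = \frac{\mathbf{1}\trans{\mathbf{1}}}{L}, \qquad
  \mathbf{1}=\trans{[1,\dots,1]}\in\mathbb{R}^{L}.
\end{align}
The speed of consensus is the speed at which $\bT_{1}\cdots\bT_{k}$
approaches $\bJ$. It concerns the mixing matrices alone. The ergodic rate
for the gradient norm, which \cite{Cui} quotes from \cite{Lian} without
proof, is a separate result and is not treated here.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{2}$ for the
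spectral norm. The squared Frobenius norm $\|\cdot\|_{F}^{2}$ is the sum of
the squared lengths of the columns. Positions on the ring are taken
modulo $L$.

\section{Realization}
\label{sec:real}

\subsection{ADPSGD with Fixed Mixing (ADPSGD-FM)}

Fixed mixing uses the same matrix $\bT^{f}$ at every iteration. Its $(i,j)$
entry is $\frac{1}{3}$ if $i\in\{j-1,j,j+1\}$ and $0$ otherwise. For
comparison, Appendix~\ref{app:fm} recalls the standard derivation of
\begin{align}
  \left\|(\bT^{f})^{k}-\bJ\right\|_{2}
  = \left(\frac{1}{3}+\frac{2}{3}\cos\frac{2\pi}{L}\right)^{k},
  \quad k\geq 1. \label{eqn:fm}
\end{align}
The base of this power tends to $1$ as $L$ grows.

\subsection{ADPSGD with Random Mixing (ADPSGD-RM)}

Random mixing seats the learners on the ring in a fresh random order at
each iteration. Thus
\begin{align}
  \bT^{r}_{k} = \trans{\bP}_{k}\bT^{f}\bP_{k},
\end{align}
where $\bP_{1},\bP_{2},\dots$ are independent, uniformly distributed
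permutation matrices. In Appendix~\ref{app:rm} we prove the theorem of
\cite{Cui}: for all $L\geq 3$ and $k\geq 0$,
\begin{align}
  \E\left\|\bT^{r}_{1}\cdots\bT^{r}_{k}-\bJ\right\|_{2}
  \leq \frac{\sqrt{L-1}}{(\sqrt{3})^{k}}. \label{eqn:rm}
\end{align}
The derivation in \cite{Cui}, which assumes $L>5$, passes through the
sharper statement
\begin{align}
  \E\left\|\bT^{r}_{1}\cdots\bT^{r}_{k}-\bJ\right\|_{F}^{2}
  = (L-1)\left(\frac{1}{3}-\frac{2}{3(L-1)}\right)^{k}.
  \label{eqn:exact}
\end{align}
Appendix~\ref{app:rm} gives this as well, for all $L\geq 3$ and $k\geq 1$.

The idea is to follow one learner's average. Three independent centered
vectors, each of mean square $s$, have an average of mean square $s/3$. The
three deviations that a learner averages are negatively correlated, which
can only lower this value. The triples of adjacent learners overlap, but
that does not matter, because we only add up their expectations.

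\subsection{Random Mixing with Lost Messages}

Suppose now that each of the $2L$ messages in an iteration is lost with
probability $p$, independently of everything else, and that each learner
takes the plain average of its own model and those it received. The mixing
matrix need not be doubly stochastic, and the mean model can drift.
(Another scheme with this feature, EL-Local, is analyzed in \cite{EL}.) We
therefore measure the disagreement about the current mean,
\begin{align}
  D(\bW)=\sum_{l=1}^{L}\|w^{(l)}-\bar{w}\|^{2}, \quad
  \bar{w}=\frac{1}{L}\sum_{l=1}^{L}w^{(l)},
\end{align}
where $w^{(l)}$ is column $l$ of $\bW$. In Appendix~\ref{app:loss} the same
argument shows that $k$ rounds of averaging, without gradient steps and
from a fixed $\bW_{0}$, give
\begin{align}
  \E\, D(\bW_{k}) \leq
  \left(\frac{1+p+p^{2}}{3}\right)^{k} D(\bW_{0}). \label{eqn:loss}
\end{align}

\section{Discussion}
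\label{sec:disc}

All the routes to Eq.~\ref{eqn:rm} are second-moment arguments that draw on
the symmetry of the shuffle. They differ in how much must be worked out
along the way, as summarized in Table~\ref{tab:proofs}.

\begin{table}[htb]
\centering
\begin{tabular}{l|l}\hline
Proof & What is determined \\ \hline\hline
Cui et al.\ \cite{Cui} &
  $\E[\trans{(\bT^{r}_{k})}\bT^{r}_{k}]$ and its eigenvalues \\ \hline
de Vos et al.\ \cite{EL} & moments of the neighbor indicators \\ \hline
Chiclana \cite{Chiclana} & covariance matrix of the product \\ \hline
Appendix~\ref{app:rm} & sign of one scalar \\ \hline
\end{tabular}
\vspace{0.3cm}
\caption{Four routes to the consensus bound for random mixing.}
\label{tab:proofs}
\end{table}

The proof in \cite{Cui} forms the five-band matrix
$\trans{(\bT^{f})}\bT^{f}$ and the correlation matrices of the columns of a
random permutation. It combines them into an expected matrix, reduces the
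error to the trace of a power of that matrix, and finds its spectrum. Each
of these steps is absent here. The restriction $L>5$ disappears with the
five-band matrix.

The proof in \cite{EL} describes a neighborhood by indicator variables and
evaluates the resulting sums over all learners. Listing the learners in
ring order makes this unnecessary, since a neighborhood is then just three
consecutive terms.

The route through \cite{Chiclana} first establishes a matrix identity for
the covariance and then takes its trace. To apply it, one rewrites
$\bT^{r}_{1}\cdots\bT^{r}_{k}$ as an interlaced product followed by a
permutation and evaluates $\|\bT^{f}-\bJ\|_{F}$. That identity says more
than Eq.~\ref{eqn:exact}. For Eq.~\ref{eqn:rm}, however, a scalar
inequality suffices, and the same inequality reaches Eq.~\ref{eqn:loss},
where double stochasticity fails.

\section{Summary}
\label{sec:sum}

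In this paper we give a short, self-contained proof of the consensus bound
for ADPSGD with random mixing, with the original constants and for every
ring of at least three learners. The proof expands the square of a
three-term average and drops the nonpositive cross terms. Keeping those
terms gives the exact mean-square error, and changing the weights gives a
rate under message loss.

\appendices

\section{The Consensus Rate of ADPSGD with Fixed Mixing}
\label{app:fm}

The vectors $(e^{2\pi\mathrm{i}jl/L})_{l=1}^{L}$, $0\leq j<L$, form an
orthogonal basis of eigenvectors of $\bT^{f}$, with eigenvalues
$\lambda_{j}=\frac{1}{3}+\frac{2}{3}\cos\frac{2\pi j}{L}$. The matrix $\bJ$
fixes the vector with $j=0$ and annihilates the others. Hence the left side
of Eq.~\ref{eqn:fm} is $\max_{j\neq 0}|\lambda_{j}|^{k}$. This equals
$\lambda_{1}^{k}$: for $L\geq 4$ and $j\neq 0$ we have
$-\frac{1}{3}\leq\lambda_{j}\leq\lambda_{1}$ and
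$\lambda_{1}\geq\frac{1}{3}$, and for $L=3$ we have
$\lambda_{1}=\lambda_{2}=0$.

\section{The Consensus Rate of ADPSGD with Random Mixing}
\label{app:rm}

Put $\bA_{k}=\bT^{r}_{1}\cdots\bT^{r}_{k}-\bJ$. Since the mixing matrices
are doubly stochastic, $\bA_{k}=\bA_{k-1}\bT^{r}_{k}$, and the columns of
every $\bA_{k}$ sum to the zero vector.

Let $b_{1},\dots,b_{L}$ be the columns of $\bA_{k-1}\trans{\bP}_{k}$. They
are the columns of $\bA_{k-1}$ in an independent, uniformly random order,
so $s=\E\|b_{i}\|^{2}$ and $c=\E\langle b_{i},b_{j}\rangle$ do not depend
on the choice of $i\neq j$. Then $c\leq 0$, because
\begin{align}
  s+(L-1)c=\E\langle b_{1},\,b_{1}+\dots+b_{L}\rangle=0.
  \label{eqn:sign}
\end{align}
Up to order, the columns of $\bA_{k}$ are the averages
$(b_{i-1}+b_{i}+b_{i+1})/3$. Therefore
\begin{align}
  \E\|\bA_{k}\|_{F}^{2}=L\,\frac{3s+6c}{9}
  \leq\frac{Ls}{3}=\frac{1}{3}\,\E\|\bA_{k-1}\|_{F}^{2}.
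  \label{eqn:step}
\end{align}
Starting from $\|\bA_{0}\|_{F}^{2}=\|\bI-\bJ\|_{F}^{2}=L-1$, we obtain
\begin{align}
  \left(\E\|\bA_{k}\|_{2}\right)^{2}\leq\E\|\bA_{k}\|_{F}^{2}
  \leq\frac{L-1}{3^{k}},
\end{align}
which is Eq.~\ref{eqn:rm}.

For Eq.~\ref{eqn:exact}, substitute $c=-s/(L-1)$ from Eq.~\ref{eqn:sign}
into Eq.~\ref{eqn:step}. The step becomes an equality with factor
$\frac{1}{3}-\frac{2}{3(L-1)}$.

\section{The Consensus Rate with Lost Messages}
\label{app:loss}

Fix models $\bW$ with mean $\bar{w}$, and any $L\times L$ matrix
$\bU=[u_{ij}]$ with nonnegative entries whose columns each sum to one. Let
$\bP$ be a uniformly distributed permutation matrix, and let
$\bar{w}+b_{1},\dots,\bar{w}+b_{L}$ be the columns of $\bW\trans{\bP}$.
The $b_{i}$ sum to zero and are in uniformly random order. With $s$ and $c$
defined as in Appendix~\ref{app:rm}, we have $Ls=D(\bW)$, and
Eq.~\ref{eqn:sign} again gives $c\leq 0$.

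Up to order, the columns of $\bW\trans{\bP}\bU\bP$ are
$\bar{w}+\sum_{i}u_{ij}b_{i}$ for $j=1,\dots,L$. Their mean minimizes the
sum of squared distances to them, so replacing it by $\bar{w}$ gives
\begin{align}
  \E\, D(\bW\trans{\bP}\bU\bP)
  &\leq \sum_{j}\E\Big\|\sum_{i}u_{ij}b_{i}\Big\|^{2} \nonumber\\
  &\leq s\sum_{i,j}u_{ij}^{2}
   = \frac{\|\bU\|_{F}^{2}}{L}\,D(\bW). \label{eqn:weights}
\end{align}
The second inequality drops the cross terms $c\,u_{ij}u_{i'j}\leq 0$ with
$i\neq i'$.

Under message loss, let column $j$ of $\bU_{k}$ hold the weights used at
ring position $j$ in iteration $k$. Then
$\bW_{k}=\bW_{k-1}\trans{\bP}_{k}\bU_{k}\bP_{k}$, where $\bW_{k-1}$,
$\bU_{k}$ and $\bP_{k}$ are independent. A learner averages one, two or
three models with probabilities $p^{2}$, $2p(1-p)$ and $(1-p)^{2}$. Its
squared weights then sum to $1$, $\frac{1}{2}$ or $\frac{1}{3}$,
respectively, so
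\begin{align}
  \frac{\E\|\bU_{k}\|_{F}^{2}}{L}
  = p^{2}+p(1-p)+\frac{(1-p)^{2}}{3}=\frac{1+p+p^{2}}{3}.
\end{align}
Applying Eq.~\ref{eqn:weights} conditionally on $\bW_{k-1}$ and $\bU_{k}$,
taking expectations and iterating gives Eq.~\ref{eqn:loss}.

\end{document}
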